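\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Diffusion Copulas and Their Diagonals:\\ Identification, Characterization and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the copula of a stationary scalar diffusion, sampled at any fixed interval, is determined by its diagonal. The marginal distribution and the probability of crossing each level between two observations therefore identify the process. No smoothness, mixing rate or spectral condition is needed. We also characterize diffusion copulas: whenever an explicit index of dependence is finite, they are the copulas that minimize it subject to a lower bound on the diagonal. Partial tail dependence must be of H\"{u}sler--Reiss form, which excludes the Student, Clayton, Gumbel and Joe families. The results lead to a nonparametric estimator that solves a convex problem in the rank crossing counts. It has no smoothing parameter and is consistent for every stationary diffusion with a continuous marginal. Given a bound on the range of the scale function, it estimates the copula density at the minimax rate, which is $n^{-1/4}$ in general and $n^{-1/3}$ under uniform ellipticity.
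\end{abstract}

\section{Introduction}

A stationary Markov model consists of a marginal distribution and a copula. Bu, Hadri and Kristensen (2020), henceforth BHK, propose taking the copula from a diffusion, so that it has a continuous-time interpretation. They study identification and estimation when the diffusion belongs to a parametric family, and remark that the Gaussian is the only standard copula they know to be of this type. Their work raises three questions about the class as a whole. Which features of the data pin down a diffusion copula? Which copulas belong to the class? And can a member be estimated, without smoothing parameters, when no parametric family is assumed?

A diffusion copula $C(u,v)$ is a function of two variables, but it is generated by a function of one. Our main result identifies an observable function of one variable that carries all the information. It is the \emph{crossing function}
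\begin{equation*}
\kappa (u)=u-C(u,u),
\end{equation*}
the probability that one observation lies below the $u$-quantile and the next lies above it. Equivalently, the distributions of $Y_{0}$ and of $\max (Y_{0},Y_{\Delta })$ determine the law of the diffusion $Y$, for any fixed $\Delta >0$. This is far from true for copulas in general. It holds here because $\kappa $ is, formally, the gradient of a strictly concave functional of the scale measure. The functional is infinite for many diffusions, and much of the proof consists in localizing the argument.

The same structure answers the second question. Every copula with a positive crossing function has a unique projection on the diffusion copulas, once limiting cases such as birth--death chains are admitted. The projection depends only on the diagonal. Among all copulas whose diagonal is at least as large as the given one, it minimizes
\begin{equation*}
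J=\sum_{i}\int_{0}^{\rho _{i}}\frac{dx}{\log (1/x)},
\end{equation*}
where the $\rho _{i}$ are the canonical correlations of the copula. For copulas with $J<\infty $, this gives a necessary and sufficient condition for embeddability in a diffusion. Copulas with tail dependence have $J=\infty $. For diffusion copulas of this kind we show that the tail dependence coefficient fixes the whole joint tail.

For the third question, we project the empirical copula. This is a finite-dimensional convex problem. Its solution is consistent for the scale function of any stationary diffusion with a continuous marginal, including diffusions that have no nonconstant eigenfunction. We also derive minimax rates over two classes that impose no smoothness.

Section 2 sets up the model and reviews earlier work. Section 3 contains the identification and characterization results. Section 4 defines the estimator, Section 5 gives its asymptotic properties, and Section 6 concludes. Proofs and lemmas are in the Appendices.

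\section{Diffusion Copulas}

\subsection{Framework}

\begin{description}
\item[Assumption 2.1.] $Y$ is a stationary regular diffusion on an interval, without killing, and its marginal cdf $F$ is continuous.
\end{description}

Thus $Y$ is a time-homogeneous strong Markov process with continuous paths that can reach any state from any other. Its boundaries are unattainable or reflecting. All stationary models in BHK are covered.

Normalize the scale function $S$ so that the generator is $\frac{d}{dF}\frac{d}{dS}$, and define a measure on $(0,1)$ by
\begin{equation}
m(du)=\Delta ^{-1}\,dS\big(F^{-1}(u)\big).  \label{eq:m}
\end{equation}
If $dY_{t}=\mu (Y_{t})dt+\sigma (Y_{t})dW_{t}$, then $m$ has density $2/\{\Delta \sigma ^{2}(y)F^{\prime }(y)^{2}\}$ at $u=F(y)$. The pair $(F,m)$ determines the law of $Y$, and $m$ is unchanged by increasing transformations of $Y$.

Let $\cM$ be the set of nonnegative measures on $(0,1)$ that are finite on compact sets, with the topology of vague convergence. Those of the form (\ref{eq:m}) are exactly the atomless ones with full support. We attach a copula to every $m\in \cM$.

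Let $\cH$ be the Hilbert space of absolutely continuous functions $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $\Vert h\Vert ^{2}=\int h^{\prime 2}<\infty $. The map $h\mapsto h^{\prime }$ identifies $\cH$ with the mean-zero functions in $L^{2}(0,1)$. The functions $G_{u}(v)=u\wedge v-uv$ satisfy $\langle h,G_{u}\rangle =h(u)$. Any copula $C$ can be written as
\begin{equation*}
C(u,v)=uv+\langle G_{u},P_{C}G_{v}\rangle ,
\end{equation*}
where the contraction $P_{C}$ is its conditional expectation operator on mean-zero functions. The Hilbert--Schmidt distance between two such operators is the $L^{2}$ distance between the copula densities, when these are square integrable.

The quadratic form $\int h^{2}dm$ with domain $\cH_{m}=\cH\cap L^{2}(m)$ is closed and densely defined. Let $K_{m}\geq 0$ be the associated self-adjoint operator on $\cH$, which may be unbounded. If $m$ is finite, then $K_{m}=\int G_{u}\otimes G_{u}\,m(du)$. Define
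\begin{equation}
C_{m}(u,v)=uv+\langle G_{u},g(K_{m})G_{v}\rangle ,\qquad g(t)=e^{-1/t},\quad g(0)=0.  \label{eq:Cm}
\end{equation}
The function $g$ is strictly increasing, with $g^{\prime }\leq 4/e^{2}$.

\begin{proposition}
\label{prop:basic}The following hold.
\begin{enumerate}
\item Under Assumption 2.1, $(Y_{0},Y_{\Delta })$ has copula $C_{m}$, with $m$ given by (\ref{eq:m}).
\item For each $m\in \cM$, $C_{m}$ is a copula and determines $m$.
\item If $m_{n}\rightarrow m$, then $g(K_{m_{n}})\rightarrow g(K_{m})$ strongly and $C_{m_{n}}\rightarrow C_{m}$ uniformly.
\item The measure $m$ has full support if and only if $g(K_{m})$ is injective. It is atomless if and only if $C_{m}(u,u)$ is continuously differentiable on $(0,1)$.
\end{enumerate}
\end{proposition}

We call the copulas $C_{m}$, $m\in \cM$, \emph{generalized diffusion copulas}.

\subsection{Examples}

\noindent \textbf{Example 1: Ornstein--Uhlenbeck (OU) and Cox--Ingersoll--Ross (CIR) models.} With mean reversion rate $\theta $, the eigenvalues of $g(K_{m})$ are $e^{-i\theta \Delta }$, $i\geq 1$, in both models. The measure $m$ is infinite.\medskip

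\noindent \textbf{Example 2: Birth--death chains.} If $m$ has finite support, its atoms cut $(0,1)$ into cells. Consider the chain that leaves a cell of length $p$ across an endpoint $u\in (0,1)$ at rate $1/(p\,m\{u\})$. Then $C_{m}$ is the joint law of two points drawn uniformly from the cells that the stationary chain occupies at times $0$ and $1$.\medskip

\noindent \textbf{Example 3: Logistic diffusion.} Let $dY_{t}=-\frac{1}{2}\sigma ^{2}\tanh (Y_{t}/2)dt+\sigma dW_{t}$ and $\Delta =1$. The marginal is logistic and $m(du)=2\sigma ^{-2}u^{-2}(1-u)^{-2}du$. Appendix B shows that
\begin{equation}
C_{m}(u,v)=uv+\Lambda _{\sigma }\big(u(1-v),v(1-u)\big),\qquad \Lambda _{\sigma }(x,y)=E\min \big(xe^{\sigma W_{1}-\sigma ^{2}/2},y\big).  \label{eq:logistic}
\end{equation}
Here $\Lambda _{\sigma }$ is the tail copula of H\"{u}sler and Reiss (1989), and $\Lambda _{\sigma }(1,1)=2\Phi (-\sigma /2)$ with $\Phi $ the standard normal cdf. This process has no nonconstant square-integrable eigenfunction.

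\subsection{Related Literature}

Hansen and Scheinkman (1995) show that a reversible process is identified by its full transition law at one interval. Hansen, Scheinkman and Touzi (1998) recover a scalar diffusion from its marginal and an eigenpair of the transition operator, and BHK rely on this result at low frequency. Both approaches start from the entire bivariate distribution. Crossing counts have been used for inference as $\Delta \rightarrow 0$ (Florens-Zmirou, 1991). In that limit, crossings of a level reflect only the coefficients at that level. For fixed $\Delta $ they depend on the coefficients everywhere.

On embeddability, Florens, Renault and Touzi (1998) test whether discrete data come from a reversible continuous-time process. A\"{\i}t-Sahalia (2002) uses total positivity, which at a single interval is necessary for a time-homogeneous diffusion but not sufficient. Copulas of Markov processes and diffusions are studied by Lager\aa s (2010) and Bibbona, Sacerdote and Torre (2016). Ekstr\"{o}m et al.\ (2013) construct a generalized martingale diffusion with a prescribed law at one date. As they do, we obtain existence from finite approximations.

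Many copulas can share a diagonal (Fredricks and Nelsen, 1997). Butucea et al.\ (2015) find the one with maximal Shannon entropy, and theirs is the closest precedent for our variational result. Their density has the product form $a(u\wedge v)b(u\vee v)$ of a Green function, whereas our index selects the transition density at a fixed time. The idea of proving uniqueness in an inverse problem from strict convexity of a trace is taken from Mermin (1965).

At low frequency, Gobet, Hoffmann and Rei\ss\ (2004) obtain minimax rates for smooth coefficients on a compact interval with reflection. Chorowski and Trabs (2016) add adaptation and random sampling, Nickl and S\"{o}hl (2017) treat Bayesian procedures, and Nickl (2024) treats bounded domains in higher dimensions. Van der Meulen and van Zanten (2013) prove posterior consistency on the real line when the diffusion coefficient is known. All of these impose regularity on the coefficients and use a sieve or a prior.

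\section{Identification}

\subsection{The Diagonal}

For a copula $C$ let $\kappa _{C}(u)=u-C(u,u)$, and write $\kappa _{m}$ when $C=C_{m}$. A crossing function is $1$-Lipschitz and lies between $0$ and $\min (u,1-u)$.

\begin{description}
\item[Assumption 3.1.] $\kappa _{C}(u)>0$ for all $u\in (0,1)$.
\end{description}

This says only that every level can be crossed. Each $C_{m}$ satisfies it, because $g<1$.

\begin{theorem}
\label{th:main}Let $C$ be any copula satisfying Assumption 3.1.
\begin{enumerate}
\item There is exactly one $m\in \cM$ such that
\begin{equation}
\kappa _{m}\leq \kappa _{C}\ \text{ on }(0,1),\qquad \kappa _{m}=\kappa _{C}\ \text{ on }\supp m.  \label{eq:obstacle}
\end{equation}
\item Suppose that $\kappa _{m_{n}}\leq \kappa _{C}+\varepsilon _{n}$ on $(0,1)$ and $\kappa _{m_{n}}\geq \kappa _{C}-\varepsilon _{n}$ on $\supp m_{n}$, where $\varepsilon _{n}\rightarrow 0$. Then $m_{n}\rightarrow m$.
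\end{enumerate}
\end{theorem}

We write $C^{\ast }=C_{m}$ for the solution and call it the \emph{projection} of $C$. If $\kappa _{m}=\kappa _{\tilde{m}}$, then both $m$ and $\tilde{m}$ solve (\ref{eq:obstacle}) for $C=C_{m}$. This gives the identification result.

\begin{corollary}
\label{cor:id}Two generalized diffusion copulas with the same diagonal are equal. In particular, for any $\Delta >0$, the law of a process satisfying Assumption 2.1 is determined by the distributions of $Y_{0}$ and $\max (Y_{0},Y_{\Delta })$.
\end{corollary}

To see the idea, let $f(t)=\int_{0}^{t}\{1-g(s)\}ds$ and, for finite $m$, put
\begin{equation}
Q(m;\kappa )=\int \kappa \,dm-\tr f(K_{m}).  \label{eq:Q}
\end{equation}
The operator $K_{m}$ is linear in $m$ and $f$ is strictly concave, so $Q$ is strictly convex in $m$. Its derivative in the direction of a unit mass at $u$ is
\begin{equation}
\kappa (u)-\langle G_{u},f^{\prime }(K_{m})G_{u}\rangle =\kappa (u)-\kappa _{m}(u).  \label{eq:grad}
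\end{equation}
Hence (\ref{eq:obstacle}) is the first-order condition for minimizing $Q(\cdot ;\kappa _{C})$ over $m\geq 0$.

This argument does not reach even the OU model, where the trace is infinite. The proof therefore measures distance by $du/\kappa _{C}(u)$. In that metric, the effect of $m$ at one level on crossings at another decays exponentially, with universal constants. This allows us to localize the convexity inequality.

\subsection{Which Copulas Are Diffusion Copulas?}

By Theorem \ref{th:main}, a copula satisfying Assumption 3.1 is a generalized diffusion copula if and only if $C=C^{\ast }$. The next result gives a condition that makes no reference to diffusions. Let
\begin{equation*}
\ell (r)=\int_{0}^{r}\frac{dx}{\log (1/x)},\qquad J(C)=\tr\ell (|P_{C}|)\in \lbrack 0,\infty ].
\end{equation*}
When $P_{C}$ is compact, $J(C)=\sum_{i}\ell (\rho _{i})$, where the singular values $\rho _{i}$ are the canonical correlations of $C$. The index is zero only under independence. It is finite if $\rho _{1}<1$ and $\sum_{i}\rho _{i}<\infty $, as in Examples 1 and 2. Since $\ell (1)=\infty $, finiteness implies Assumption 3.1.

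\begin{theorem}
\label{th:var}Let $C$ satisfy Assumption 3.1. Every copula $D$ with $D(u,u)\geq C(u,u)$ for all $u$ satisfies
\begin{equation}
J(D)\geq J(C^{\ast })+\frac{e^{2}}{8}\Vert P_{D}-P_{C^{\ast }}\Vert _{\HS}^{2}.  \label{eq:pyth}
\end{equation}
If $J(C)<\infty $, then $C$ is a generalized diffusion copula if and only if it minimizes $J$ among these $D$. It is the copula of a process satisfying Assumption 2.1 if and only if, in addition, $P_{C}$ is injective and $C(u,u)$ is continuously differentiable on $(0,1)$.
\end{theorem}

In this sense a diffusion is the least dependent way of crossing each level no more often than prescribed. The competitors $D$ need not be symmetric, so time reversibility is a conclusion. Taking $D=C$ shows that the number $J(C)-J(C^{\ast })$, when $J(C)<\infty $, vanishes exactly for generalized diffusion copulas and controls the distance from $C$ to that class.

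\subsection{Tail Dependence}

Applying Theorem \ref{th:main} to magnifications of a corner of the unit square gives a local version of Corollary \ref{cor:id}.

\begin{corollary}
\label{cor:tail}Suppose that $C_{m}(u,u)/u\rightarrow \beta \in (0,1)$ as $u\downarrow 0$, and define $\sigma $ by $\beta =2\Phi (-\sigma /2)$. Then
\begin{equation*}
\lim_{\varepsilon \downarrow 0}\varepsilon ^{-1}C_{m}(\varepsilon x,\varepsilon y)=\Lambda _{\sigma }(x,y)\qquad \text{for all }x,y>0.
\end{equation*}
The same holds in the upper tail. Consequently no Student copula with correlation in $(-1,1)$, no Clayton copula with $\theta >0$, and no Gumbel or Joe copula with $\theta >1$ is a generalized diffusion copula.
\end{corollary}

\section{Estimation}

Let $r_{1},\dots ,r_{n}$ be the ranks of $Y_{\Delta },\dots ,Y_{n\Delta }$, with any ties broken arbitrarily, and put $r_{n+1}=r_{1}$. Define
\begin{equation*}
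\hat{\kappa}(k/n)=\frac{1}{n}\sum_{i=1}^{n}\mathbb{I}\{r_{i}\leq k<r_{i+1}\},\qquad k=0,\dots ,n,
\end{equation*}
and interpolate linearly. This function is $1$-Lipschitz. It is positive on $(0,1)$, because a closed tour of all the ranks crosses every level upwards. Our estimator is
\begin{equation}
\hat{m}=\arg \min \big\{Q(m;\hat{\kappa}):m\geq 0,\ \supp m\subset \{1/n,\dots ,(n-1)/n\}\big\}.  \label{eq:est}
\end{equation}

If $m$ has masses $m_{k}$ at $k/n$, the nonzero eigenvalues of $K_{m}$ are those of the matrix with entries $\sqrt{m_{j}m_{k}}\,G_{j/n}(k/n)$. So (\ref{eq:est}) is a strictly convex problem in $n-1$ nonnegative variables, with gradient (\ref{eq:grad}). Since $f(t)\leq 2\log (1+t)$, the criterion is coercive and the minimizer exists and is unique. The fitted model is a birth--death chain whose cells are chosen by the data. It reproduces the observed crossing frequency at every cell boundary.

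For the results on rates we also use $\hat{m}_{B}$, the solution of (\ref{eq:est}) under the extra constraint $m(0,1)\leq B$. We write $c_{m}$ for the density of $C_{m}$ and $\hat{c}_{B}$ for that of $C_{\hat{m}_{B}}$.

\section{Asymptotic Theory}

\subsection{Consistency}

The first result allows the model to be misspecified. Let $\hat{F}$ be the empirical cdf.

\begin{theorem}
\label{th:cons}Let $\{Y_{i\Delta }\}$ be any stationary ergodic sequence with a continuous marginal, whose lag-one copula $C$ satisfies Assumption 3.1. Almost surely, $\hat{m}$ converges to the solution of (\ref{eq:obstacle}) and $C_{\hat{m}}\rightarrow C^{\ast }$ uniformly.

In particular, under Assumption 2.1 alone, almost surely
\begin{equation*}
\Delta \int_{1/2}^{\hat{F}(y)}d\hat{m}\rightarrow S(y)-S\big(F^{-1}(1/2)\big),
\end{equation*}
locally uniformly in the interior of the state space.
\end{theorem}

Both functions that define the generator, $F$ and $S$, are thus estimated consistently with no tuning parameter.

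\subsection{Minimax Rates}

\begin{description}
\item[Assumption 5.1.] $\{Y_{i\Delta }\}$ is a stationary Markov chain with copula $C_{m}$ and an unknown continuous marginal $F$.
\end{description}

Fix $B\geq 2$ and consider the classes
\begin{equation*}
\cM_{B}=\{m:m(0,1)\leq B\},\qquad \cE_{B}=\{m:B^{-1}du\leq m(du)\leq B\,du\}\subset \cM_{B}.
\end{equation*}
The first bounds the range of the scale function. In the second, the diffusion coefficient of $F(Y_{t})$ is any measurable function between two positive constants.

\begin{theorem}
\label{th:rate}Under Assumption 5.1 there is a constant $A$, depending only on $B$, such that
\begin{equation*}
\sup_{m\in \cM_{B},\,F}E\Vert \hat{c}_{B}-c_{m}\Vert _{2}\leq An^{-1/4},\qquad \sup_{m\in \cE_{B},\,F}E\Vert \hat{c}_{B}-c_{m}\Vert _{2}\leq An^{-1/3}.
\end{equation*}
For any estimator and all large $n$, the corresponding suprema are at least $A^{-1}n^{-1/4}$ and $A^{-1}n^{-1/3}$. The lower bounds remain valid if $m$ is required to have a positive continuous density.
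\end{theorem}

The same estimator attains both rates. The second is the familiar rate for a monotone density of one variable, although $c_{m}$ is bivariate. The first is slower because $c_{m}$ can change abruptly at a level whose quantile is known only to order $n^{-1/2}$.

\section{Conclusion}

Level crossings at one sampling interval identify a stationary scalar diffusion. The convex structure behind this fact characterizes diffusion copulas and gives a nonparametric estimator that needs no smoothing.

Identification and consistency hold for the whole class. The variational characterization requires $J<\infty $. The rates require a bounded scale function, and so do not cover the OU and CIR models. Rates for such models remain open, as does the distribution theory needed to turn the comparison of $C$ with $C^{\ast }$ into a formal test.

\section*{References}

{\small
\begin{description}
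\setlength{\itemsep}{0pt}
\item Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\item A\"{\i}t-Sahalia, Y. (2002). Telling from discrete data whether the underlying continuous-time model is a diffusion. \emph{Journal of Finance} 57.
\item Bibbona, E., L. Sacerdote and E. Torre (2016). A copula-based method to build diffusion models with prescribed marginal and serial dependence. \emph{Methodology and Computing in Applied Probability} 18.
\item Bu, R., K. Hadri and D. Kristensen (2020). Diffusion copulas: identification and estimation. arXiv:2005.03513.
\item Butucea, C., J.-F. Delmas, A. Dutfoy and R. Fischer (2015). Maximum entropy copula with given diagonal section. \emph{Journal of Multivariate Analysis} 137.
\item Carlen, E. (2010). Trace inequalities and quantum entropy: an introductory course. \emph{Contemporary Mathematics} 529.
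\item Chen, Z.-Q. and M. Fukushima (2012). \emph{Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton University Press.
\item Chorowski, J. and M. Trabs (2016). Spectral estimation for diffusions with random sampling times. \emph{Stochastic Processes and their Applications} 126.
\item Cycon, H., R. Froese, W. Kirsch and B. Simon (1987). \emph{Schr\"{o}dinger Operators}. Springer.
\item Devyver, B., M. Fraas and Y. Pinchover (2014). Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon. \emph{Journal of Functional Analysis} 266.
\item Ekstr\"{o}m, E., D. Hobson, S. Janson and J. Tysk (2013). Can time-homogeneous diffusions produce any distribution? \emph{Probability Theory and Related Fields} 155.
\item Florens, J.-P., E. Renault and N. Touzi (1998). Testing for embeddability by stationary reversible continuous-time Markov processes. \emph{Econometric Theory} 14.
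\item Florens-Zmirou, D. (1991). Statistics on crossings of discretized diffusions and local time. \emph{Stochastic Processes and their Applications} 39.
\item Fredricks, G. and R. Nelsen (1997). Copulas constructed from diagonal sections. In \emph{Distributions with Given Marginals and Moment Problems}. Kluwer.
\item Gobet, E., M. Hoffmann and M. Rei\ss\ (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Annals of Statistics} 32.
\item Hansen, L.P. and J. Scheinkman (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63.
\item Hansen, L.P., J. Scheinkman and N. Touzi (1998). Spectral methods for identifying scalar diffusions. \emph{Journal of Econometrics} 86.
\item H\"{u}sler, J. and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statistics and Probability Letters} 7.
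\item Joe, H. (2014). \emph{Dependence Modeling with Copulas}. CRC Press.
\item Kac, I.S. and M.G. Krein (1974). On the spectral functions of the string. \emph{American Mathematical Society Translations (2)} 103.
\item Lager\aa s, A. (2010). Copulas for Markovian dependence. \emph{Bernoulli} 16.
\item Mermin, N.D. (1965). Thermal properties of the inhomogeneous electron gas. \emph{Physical Review} 137.
\item Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. \emph{Annals of Statistics} 52.
\item Nickl, R. and J. S\"{o}hl (2017). Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Annals of Statistics} 45.
\item Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho $-mixing sequences. \emph{Annals of Probability} 23.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
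\item van der Meulen, F. and H. van Zanten (2013). Consistent nonparametric Bayesian inference for discretely observed scalar diffusions. \emph{Bernoulli} 19.
\end{description}
}

\appendix

\section{Proofs}

We write $\Vert h\Vert _{m}^{2}=\Vert h\Vert ^{2}+\int |h|^{2}dm$. Compactly supported functions are dense in $\cH_{m}$ for this norm, since $\mathrm{sign}(h)(|h|-\eta )^{+}\rightarrow h$ as $\eta \downarrow 0$. For $\lambda \in \mathbb{C}\setminus (-\infty ,0]$ let $R_{\lambda }(\cdot ,v)=(I+\lambda K_{m})^{-1}G_{v}$. This is the unique $h$ in the complexification of $\cH_{m}$ such that
\begin{equation}
\int h^{\prime }\phi ^{\prime }du+\lambda \int h\phi \,dm=\phi (v)\qquad \text{for all }\phi \in \cH_{m}.  \label{eq:weak}
\end{equation}
The kernel $R_{\lambda }$ is symmetric.\bigskip

\begin{proof}[Proof of Proposition \ref{prop:basic}]
\emph{Part 1 and Example 2.} Let $L$ be the generator of $F(Y_{t\Delta })$, or of the chain in Example 2. Its Dirichlet form is $\mathcal{D}(\phi ,\phi )=\int (d\phi /dm)^{2}dm$. The domain consists of all $\phi \in L^{2}(0,1)$ with $d\phi \ll m$ for which this is finite; see Chen and Fukushima (2012, Section 2.2.3) for the diffusion case. Let $\Pi $ be the projection on the $L^{2}$ closure of the domain. It is the identity for a diffusion and averaging over cells for a chain.

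Given $k\in \cH$, put $h=(I+K_{m})^{-1}k$ and $w=k^{\prime }-h^{\prime }$. The weak equation for $h$ gives $dw=-h\,dm$, so $w$ is in the domain of $\mathcal{D}$. For $\phi $ in that domain,
\begin{equation*}
\mathcal{D}(w,\phi )=-\int h\frac{d\phi }{dm}dm=\int h^{\prime }\phi \,du=\int (k^{\prime }-w)\phi \,du.
\end{equation*}
The integration by parts holds for compactly supported $h$ and extends by density. Thus $w=(I-L)^{-1}\Pi k^{\prime }$, that is, $K_{m}(I+K_{m})^{-1}=(I-L)^{-1}\Pi $ on mean-zero functions. It follows that $g(K_{m})=e^{L}\Pi $, as required.

\emph{Parts 2 and 3.} Let $m_{n}\rightarrow m$ and $h_{n}=(I+K_{m_{n}})^{-1}G_{v}$. Then $\Vert h_{n}\Vert _{m_{n}}^{2}=h_{n}(v)\leq 1/4$. Any subsequence has a further subsequence converging weakly in $\cH$, and uniformly, to some $h$, with $\int h^{2}dm\leq \liminf \int h_{n}^{2}dm_{n}$. Equation (\ref{eq:weak}) passes to the limit for compactly supported $\phi $, so $h=(I+K_{m})^{-1}G_{v}$. Moreover
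\begin{equation*}
\limsup \Vert h_{n}\Vert ^{2}\leq h(v)-\int h^{2}dm=\Vert h\Vert ^{2},
\end{equation*}
so $h_{n}\rightarrow h$ in norm. The $G_{v}$ span a dense subspace, and hence $(I+K_{m_{n}})^{-1}\rightarrow (I+K_{m})^{-1}$ strongly. Since $g(t)$ is a continuous function of $(1+t)^{-1}\in \lbrack 0,1]$, also $g(K_{m_{n}})\rightarrow g(K_{m})$ strongly.

Every $m$ is a limit of finitely supported measures, so $C_{m}$ is a pointwise limit of copulas and is itself a copula. Pointwise convergence of copulas is uniform. Finally, $C_{m}$ determines $g(K_{m})$, hence $K_{m}$, hence $m$.

\emph{Part 4.} We have $\ker g(K_{m})=\ker K_{m}=\{h:h=0\text{ on }\supp m\}$, which gives the first claim. For the second, put $\Psi (u)=g(K_{m})^{1/2}G_{u}$ and $\Psi _{1}(u)=g_{1}(K_{m})G_{u}$, where $g_{1}(t)=g(t)^{1/2}/t$ and $g_{1}(0)=0$. Any $h$ in the domain of $K_{m}$ satisfies $(K_{m}h)^{\prime \prime }=-h\,m$. Therefore $\Psi ^{\prime \prime }=-\Psi _{1}\,m$, with $\Psi _{1}$ continuous. The derivative of $C_{m}(u,u)=u^{2}+\Vert \Psi (u)\Vert ^{2}$ is thus continuous apart from jumps of size $-2\langle \Psi (u),\Psi _{1}(u)\rangle m\{u\}$. At an atom $G_{u}\notin \ker K_{m}$, so the inner product is positive.
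\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\kappa =\kappa _{C}$ and $\tau (u)=\int_{1/2}^{u}dv/\kappa (v)$. Since $\kappa (u)\leq \min (u,1-u)$, the function $\tau $ maps $(0,1)$ onto $\mathbb{R}$. Steps 1--3 prove uniqueness. In these steps $m$ and $\tilde{m}$ solve (\ref{eq:obstacle}), $\nu =m-\tilde{m}$, and $\lesssim $ hides universal constants.

\emph{Step 1: a mass bound.} As $\kappa $ is $1$-Lipschitz, $\log \kappa $ is a $1$-Lipschitz function of $\tau $. Suppose that an interval of $\tau $-length $1/10$ contains a point $u\in \supp m$. On that interval, $\kappa \leq e^{1/10}\kappa (u)$ and the distance to $u$ is at most $(e^{1/10}-1)\kappa (u)<\kappa (u)/8$. Since $\kappa _{m}(u)=\kappa (u)$, Lemma \ref{lem:green}(i) bounds the integral of $\kappa \,dm$ over the interval by $9$. The same holds for $\tilde{m}$, so
\begin{equation}
\sup_{s\in \mathbb{R}}\int_{\{s\leq \tau \leq s+1\}}\kappa \,d(m+\tilde{m})\lesssim 1.  \label{eq:mass}
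\end{equation}

\emph{Step 2: a formula for $C_{m}-C_{\tilde{m}}$.} Let $\Gamma $ be the contour formed by the arc $\{|\lambda |=1,|\arg \lambda |\leq 3\pi /4\}$ and the rays $\{|\lambda |\geq 1,\arg \lambda =\pm 3\pi /4\}$, oriented upwards. By the residue theorem, for $t\geq 0$,
\begin{equation}
1-g(t)=\frac{1}{2\pi i}\int_{\Gamma }\frac{e^{\lambda }\,d\lambda }{\lambda (1+\lambda t)},\qquad \text{so}\qquad u\wedge v-C_{m}(u,v)=\frac{1}{2\pi i}\int_{\Gamma }e^{\lambda }R_{\lambda }(u,v)\frac{d\lambda }{\lambda }.  \label{eq:contour}
\end{equation}
Let $\tilde{R}_{\lambda }$ correspond to $\tilde{m}$. Lemma \ref{lem:green}(ii) applies to both kernels. Together with (\ref{eq:mass}), it shows that $R_{\lambda }(\cdot ,u)$ and $\tilde{R}_{\lambda }(\cdot ,v)$ both lie in $L^{2}(m+\tilde{m})$. We may therefore use each as a test function in equation (\ref{eq:weak}) for the other. Subtracting,
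\begin{equation*}
\tilde{R}_{\lambda }(u,v)-R_{\lambda }(u,v)=\lambda \int R_{\lambda }(u,z)\tilde{R}_{\lambda }(v,z)\,\nu (dz).
\end{equation*}
The same bounds justify Fubini's theorem in (\ref{eq:contour}), and we obtain
\begin{equation}
C_{m}(u,v)-C_{\tilde{m}}(u,v)=\int T(u,v;z)\,\nu (dz),  \label{eq:duhamel}
\end{equation}
where $T(u,v;z)=(2\pi i)^{-1}\int_{\Gamma }e^{\lambda }R_{\lambda }(u,z)\tilde{R}_{\lambda }(v,z)\,d\lambda $ satisfies
\begin{equation}
|T(u,v;z)|\lesssim \sqrt{\kappa (u)\kappa (v)}\,\kappa (z)\,e^{-(|\tau (u)-\tau (z)|+|\tau (v)-\tau (z)|)/20}.  \label{eq:Tbound}
\end{equation}

Subtracting two copies of the first formula in (\ref{eq:contour}) gives
\begin{equation*}
\gamma (s,t):=\frac{1}{2\pi i}\int_{\Gamma }\frac{e^{\lambda }\,d\lambda }{(1+\lambda s)(1+\lambda t)}=\frac{g(s)-g(t)}{s-t}\in \lbrack 0,1],
\end{equation*}
with $\gamma (t,t)=g^{\prime }(t)$ by continuity. Hence $\mathcal{T}=\gamma (K_{m}\otimes I,I\otimes K_{\tilde{m}})$ is a nonnegative contraction on $\cH\otimes \cH$, and
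\begin{equation*}
T(u,v;z)=\langle G_{u}\otimes G_{v},\,\mathcal{T}(G_{z}\otimes G_{z})\rangle .
\end{equation*}
In particular, $k(u,z)=T(u,u;z)$ is symmetric and positive semidefinite.

\emph{Step 3: localization.} We use the cutoff identity behind the IMS formula (Cycon et al., 1987). Let $\chi _{N}=(1-|\tau |/N)^{+}$, which has compact support in $(0,1)$, and put $\zeta _{N}=\int \chi _{N}(z)\,G_{z}\otimes G_{z}\,\nu (dz)$. By symmetry of $k$ and (\ref{eq:duhamel}),
\begin{align*}
\langle \zeta _{N},\mathcal{T}\zeta _{N}\rangle & =\iint \chi _{N}(u)\chi _{N}(z)k(u,z)\,\nu (du)\nu (dz) \\
& =\int \chi _{N}^{2}(\kappa _{\tilde{m}}-\kappa _{m})\,d\nu -\frac{1}{2}\iint \{\chi _{N}(u)-\chi _{N}(z)\}^{2}k(u,z)\,\nu (du)\nu (dz).
\end{align*}
All integrals converge absolutely by (\ref{eq:mass}) and (\ref{eq:Tbound}).

By (\ref{eq:obstacle}), $\kappa _{\tilde{m}}-\kappa _{m}$ is nonpositive on $\supp m$ and nonnegative on $\supp\tilde{m}$. The first term on the last line is therefore at most zero. In the second, the integrand vanishes unless $|\tau (u)|\leq N$ or $|\tau (z)|\leq N$, and it is bounded by a constant times
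\begin{equation*}
N^{-2}|\tau (u)-\tau (z)|^{2}e^{-|\tau (u)-\tau (z)|/10}\kappa (u)\kappa (z).
\end{equation*}
By (\ref{eq:mass}) this term is $O(1/N)$. Thus $\Vert \mathcal{T}\zeta _{N}\Vert ^{2}\leq \langle \zeta _{N},\mathcal{T}\zeta _{N}\rangle \rightarrow 0$. Dominated convergence in (\ref{eq:duhamel}) now gives
\begin{equation*}
C_{m}(u,v)-C_{\tilde{m}}(u,v)=\lim_{N\rightarrow \infty }\langle G_{u}\otimes G_{v},\mathcal{T}\zeta _{N}\rangle =0
\end{equation*}
for all $u,v$. By Proposition \ref{prop:basic}, $m=\tilde{m}$.

\emph{Step 4: stability.} Let $m_{n}$ be as in part 2, and let $I\subset (0,1)$ be compact, with $\kappa \geq 2a>0$ on $I$. For large $n$ we have $\kappa _{m_{n}}\geq a$ on $I\cap \supp m_{n}$. By Lemma \ref{lem:green}(i), the $a/8$-neighbourhood of each point of this set has $m_{n}$-mass at most $8/a$. So $m_{n}(I)$ is bounded, and $\{m_{n}\}$ is relatively compact in $\cM$.

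Along a subsequence converging to some $m$, we have $\kappa _{m_{n}}\rightarrow \kappa _{m}$ uniformly, and every point of $\supp m$ is a limit of points of $\supp m_{n}$. Hence $m$ solves (\ref{eq:obstacle}). By uniqueness, the whole sequence converges.

\emph{Step 5: existence.} As in Section 4, $Q(\cdot ;\kappa )$ has a minimizer $m_{n}$ among measures on $\{1/n,\dots ,(n-1)/n\}$. By (\ref{eq:grad}), $\kappa _{m_{n}}\leq \kappa $ on the grid, with equality on $\supp m_{n}$. Both functions are $1$-Lipschitz, so Step 4 applies with $\varepsilon _{n}=2/n$ and produces a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
We may assume $J(D)<\infty $. Extend $\ell $ evenly to $(-1,1)$. It is continuously differentiable, with $\ell ^{\prime }=g^{-1}$ on $[0,1)$ and $\ell ^{\prime \prime }\geq e^{2}/4$ away from zero. Therefore
\begin{equation}
\ell (a)-\ell (b)-\ell ^{\prime }(b)(a-b)\geq \tfrac{e^{2}}{8}(a-b)^{2},\qquad a,b\in (-1,1).  \label{eq:klein}
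\end{equation}
In particular, $P_{D}$ is Hilbert--Schmidt, and its norm is less than one because $\ell (1)=\infty $.

Let $m_{n}$ be the measures from Step 5 above, and put $K_{n}=K_{m_{n}}$ and $P_{n}=g(K_{n})$. These operators have finite rank. On $\cH\oplus \cH$ define
\begin{equation*}
X=\begin{pmatrix}0 & P_{D} \\ P_{D}^{\ast } & 0\end{pmatrix},\qquad X_{n}=\begin{pmatrix}0 & P_{n} \\ P_{n} & 0\end{pmatrix},\qquad \text{so that}\quad \ell ^{\prime }(X_{n})=\begin{pmatrix}0 & K_{n} \\ K_{n} & 0\end{pmatrix}.
\end{equation*}
We follow the proof of Klein's inequality (Carlen, 2010). Take orthonormal eigenbases of $X$ and $X_{n}$, apply (\ref{eq:klein}) to each pair of eigenvalues, multiply by the squared inner product of the eigenvectors, and sum. After division by two,
\begin{equation*}
J(D)-J(C_{m_{n}})-\tr\{K_{n}(P_{D}-P_{n})\}\geq \tfrac{e^{2}}{8}\Vert P_{D}-P_{n}\Vert _{\HS}^{2}.
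\end{equation*}
The trace equals $\int \{D(u,u)-C_{m_{n}}(u,u)\}\,m_{n}(du)$. It is nonnegative, because $C_{m_{n}}(u,u)=C(u,u)$ on $\supp m_{n}$.

Now $P_{n}\rightarrow P_{C^{\ast }}$ strongly, and so $(\ell \wedge M)(P_{n})\rightarrow (\ell \wedge M)(P_{C^{\ast }})$ strongly for each $M<\infty $. Applying Fatou's lemma in a fixed orthonormal basis, and then letting $M\rightarrow \infty $, gives (\ref{eq:pyth}).

If $C$ is a generalized diffusion copula, then $C=C^{\ast }$ is a minimizer by (\ref{eq:pyth}). Conversely, let $C$ be a minimizer with $J(C)<\infty $. By (\ref{eq:obstacle}), $C^{\ast }$ is a competitor, so $J(C)\leq J(C^{\ast })$. Then (\ref{eq:pyth}) with $D=C$ gives $C=C^{\ast }$. The last statement follows from Proposition \ref{prop:basic}(4).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Let $\vartheta (u)=\varepsilon u/(1-u+\varepsilon u)$, a bijection of $(0,1)$. Direct calculation gives
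\begin{equation*}
G_{\vartheta (u)}(\vartheta (v))=\sqrt{\vartheta ^{\prime }(u)\vartheta ^{\prime }(v)}\,G_{u}(v).
\end{equation*}
Hence $h\mapsto (h\circ \vartheta )/\sqrt{\vartheta ^{\prime }}$ is unitary on $\cH$ and sends $G_{\vartheta (u)}$ to $\sqrt{\vartheta ^{\prime }(u)}G_{u}$. It carries $K_{m}$ to $K_{m_{\varepsilon }}$, where $m_{\varepsilon }$ is $\vartheta ^{\prime }$ times the image of $m$ under $\vartheta ^{-1}$. Therefore
\begin{equation}
u\wedge v-C_{m_{\varepsilon }}(u,v)=\frac{\vartheta (u)\wedge \vartheta (v)-C_{m}(\vartheta (u),\vartheta (v))}{\sqrt{\vartheta ^{\prime }(u)\vartheta ^{\prime }(v)}}.  \label{eq:zoom}
\end{equation}

Since $\vartheta (u)/\vartheta ^{\prime }(u)=u(1-u+\varepsilon u)$, we get $\kappa _{m_{\varepsilon }}(u)\rightarrow (1-\beta )u(1-u)$ as $\varepsilon \downarrow 0$. The convergence is uniform by the Lipschitz property. The limit is the crossing function of the copula (\ref{eq:logistic}), so $C_{m_{\varepsilon }}$ converges to that copula by Theorem \ref{th:main}(2).

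Put $x=u/(1-u)$ and $y=v/(1-v)$. The left side of (\ref{eq:zoom}) tends to $(1-u)(1-v)\{x\wedge y-\Lambda _{\sigma }(x,y)\}$. On the right, $\vartheta (u)=\varepsilon x+O(\varepsilon ^{2})$ and $\vartheta ^{\prime }(u)\sim \varepsilon /(1-u)^{2}$. As copulas are Lipschitz, the stated limit follows. For the upper tail, reflect $m$ about $1/2$.

The quantity $1-\Lambda _{\sigma }(1,y)=E(e^{\sigma W_{1}-\sigma ^{2}/2}-y)^{+}$ decays faster than any power of $y$. The four families have tail coefficients in $(0,1)$ and the following tail copulas $\Lambda $ (Joe, 2014). For Clayton, $\Lambda (1,y)=(1+y^{-\theta })^{-1/\theta }$. For Gumbel and Joe, in the upper tail, $\Lambda (1,y)=1+y-(1+y^{\theta })^{1/\theta }$. In these cases $1-\Lambda (1,y)$ decays like a power. For the Student copula with $d$ degrees of freedom and correlation $\rho $, $\Lambda (1,y)$ tends to the $t_{d+1}$ cdf at $\rho \{(d+1)/(1-\rho ^{2})\}^{1/2}$, which is less than one. So none of these equals $\Lambda _{\sigma }$.
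\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Let $U_{i}=F(Y_{i\Delta })$. By the ergodic theorem, the empirical cdfs of $U_{i}$ and of $U_{i}\vee U_{i+1}$ converge uniformly, almost surely, to $u$ and $C(u,u)$. Hence $\max_{i}|r_{i}/n-U_{i}|\rightarrow 0$ and $\Vert \hat{\kappa}-\kappa _{C}\Vert _{\infty }\rightarrow 0$. By (\ref{eq:grad}), $\kappa _{\hat{m}}\leq \hat{\kappa}$ on the grid, with equality on $\supp\hat{m}$. Theorem \ref{th:main}(2) applies with $\varepsilon _{n}=\Vert \hat{\kappa}-\kappa _{C}\Vert _{\infty }+2/n$.

Under Assumption 2.1 the sampled chain is ergodic, because $g(K_{m})^{j}\rightarrow 0$ strongly. The limit of $\hat{m}$ is then (\ref{eq:m}). It has no atoms, so vague convergence gives locally uniform convergence of distribution functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Here $\lesssim $ hides constants that depend only on $B$.

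\emph{Step 1: a basic inequality.} For $m,\tilde{m}\in \cM_{B}$, the operators $K_{m}$ and $K_{\tilde{m}}$ have trace at most $B/4$. Let $(t_{i},\psi _{i})$ and $(\tilde{t}_{j},\tilde{\psi}_{j})$ be complete orthonormal eigensystems, with $t_{1}=\Vert K_{m}\Vert $, and put $w_{ij}=\langle \psi _{i},\tilde{\psi}_{j}\rangle ^{2}$. Then
\begin{equation}
\Vert c_{\tilde{m}}-c_{m}\Vert _{2}^{2}=\sum_{i,j}w_{ij}\{g(\tilde{t}_{j})-g(t_{i})\}^{2}\leq \Vert K_{\tilde{m}}-K_{m}\Vert _{\HS}^{2}\lesssim 1.  \label{eq:HS}
\end{equation}
Expanding the traces in the same way, and using $0\leq g^{\prime }\leq 4/e^{2}$,
\begin{align}
Q(\tilde{m};\hat{\kappa})-Q(m;\hat{\kappa})-\int (\hat{\kappa}-\kappa _{m})\,d(\tilde{m}-m)& =\sum_{i,j}w_{ij}\int_{t_{i}}^{\tilde{t}_{j}}\{g(s)-g(t_{i})\}ds  \notag \\
& \geq \tfrac{e^{2}}{8}\Vert c_{\tilde{m}}-c_{m}\Vert _{2}^{2}.  \label{eq:breg}
\end{align}

Let $m$ be the true measure, and obtain $m^{\circ }$ by moving its mass to the nearest point of $\{1/n,\dots ,(n-1)/n\}$. Since $\hat{\kappa}-\kappa _{m^{\circ }}$ is $2$-Lipschitz, (\ref{eq:breg}) expanded at $m^{\circ }$ gives $Q(m^{\circ };\hat{\kappa})\leq Q(m;\hat{\kappa})+2B/n$. The same bound then holds for $Q(\hat{m}_{B};\hat{\kappa})$. With $Z=\kappa _{m}-\hat{\kappa}$ and $\nu =\hat{m}_{B}-m$, (\ref{eq:breg}) yields
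\begin{equation}
\tfrac{e^{2}}{8}\Vert \hat{c}_{B}-c_{m}\Vert _{2}^{2}\leq \int Z\,d\nu +2B/n.  \label{eq:basic}
\end{equation}

\emph{Step 2: the upper bound on $\cM_{B}$.} Let $\delta (u)=C_{m}(u,u)$. Let $F_{n}$ and $H_{n}$ be the empirical cdfs of $U_{i}$ and $U_{i}\vee U_{i+1}$, $i\leq n$, and put $\xi (x)=F_{n}(x)-x$. If $x$ is the $\lceil nu\rceil $-th order statistic of the $U_{i}$, then
\begin{equation}
Z(u)=\{H_{n}(x)-\delta (x)\}-\{\delta (x+\xi (x))-\delta (x)\}+O(1/n),  \label{eq:Z}
\end{equation}
uniformly in $u$. Since $\delta $ is $2$-Lipschitz, Lemma \ref{lem:osc} gives $E\Vert Z\Vert _{\infty }\lesssim n^{-1/2}$. The right side of (\ref{eq:basic}) is at most $2B(\Vert Z\Vert _{\infty }+1/n)$, which proves the first upper bound.

\emph{Step 3: local behaviour of $Z$.} Now let $m\in \cE_{B}$ and $N=\lceil n^{1/3}\rceil $. Cut $[0,1]$ at the knots $u_{j}=\frac{1}{2}\sqrt{j/N}$, $0\leq j\leq N$, and at their mirror images $1-u_{j}$. We state the estimates for the left half; those for the right half follow by reflecting the data. The cell $I_{j}=[u_{j-1},u_{j}]$ has length $d_{j}\asymp 1/(Nu_{j})$, with $1/(4N)\leq d_{j}\leq u_{j}$.

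Let $\Omega =\{\Vert \xi \Vert _{\infty }\leq 1/N\}$. By Lemma \ref{lem:osc}, $\Pr (\Omega ^{c})\lesssim N^{2}/n\lesssim n^{-1/3}$. In view of (\ref{eq:HS}), it suffices to work on $\Omega $. For a random variable $X$ write $[X]=(E\,\mathbb{I}_{\Omega }X^{2})^{1/2}$.

On $\Omega $, if $u\in I_{j}$, the points $x$ and $x+\xi (x)$ in (\ref{eq:Z}) lie in the $2/N$-neighbourhood $I_{j}^{\ast }$ of $I_{j}$, which has length $\lesssim d_{j}$. By Lemma \ref{lem:eig}(i), $\delta ^{\prime }\lesssim u_{j}$ up to the right end of $I_{j}^{\ast }$, and $\osc(\delta ^{\prime };I_{j}^{\ast })\lesssim d_{j}$. The second bracket in (\ref{eq:Z}) is $\xi (x)$ times an average of $\delta ^{\prime }$ over part of $I_{j}^{\ast }$. Its oscillation for $u\in I_{j}$ is therefore $\lesssim u_{j}\osc(\xi ;I_{j}^{\ast })+d_{j}\sup_{I_{j}^{\ast }}|\xi |$. Applying Lemma \ref{lem:osc} to both brackets gives
\begin{equation}
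\big[\osc(Z;I_{j})\big]\lesssim \sqrt{u_{j}d_{j}/n},\qquad \Big[\sup_{u\leq u_{j}}|Z(u)|\Big]\lesssim u_{j}/\sqrt{n}.  \label{eq:Zosc}
\end{equation}

\emph{Step 4: the upper bound on $\cE_{B}$.} Call a cell inner if it contains neither $0$ nor $1$. Put $q=Z/\psi _{1}$. By (\ref{eq:Zosc}) and Lemma \ref{lem:eig}(ii), on inner cells
\begin{equation*}
\big[\osc(q;I_{j})\big]\lesssim \sqrt{d_{j}/(nu_{j})},\qquad \Big[\sup_{I_{j}}|q|\Big]\lesssim n^{-1/2}.
\end{equation*}
Let $h\in \cH$ be linear on each cell, and equal at each interior knot to the maximum of $q$ over the adjacent inner cells. On an inner cell $h\geq q$. Both $h-q$ and the increment of $h$ across the cell are bounded by the sum of the oscillations of $q$ over that cell and its inner neighbours. Each end cell contributes $\lesssim 1/(nu_{1})$ to $[\Vert h\Vert ]^{2}$. Thus
\begin{equation*}
\big[\Vert h\Vert \big]^{2}\lesssim \sum_{j=1}^{N}\frac{1}{nu_{j}}\lesssim \frac{N}{n}.
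\end{equation*}

Since $\hat{m}_{B}\geq 0$ and $Z\leq h\psi _{1}$ on inner cells,
\begin{equation*}
\int Z\,d\nu \leq \int h\psi _{1}\,d\nu +\int_{\text{inner}}(h-q)\psi _{1}\,dm+2B\sup_{\text{end cells}}|Z-h\psi _{1}|.
\end{equation*}
The measure $m$ is not random, so on $\Omega $ the last two terms have expectation
\begin{equation*}
\lesssim \max_{j}\sqrt{u_{j}d_{j}/n}+u_{1}/\sqrt{n}\lesssim (nN)^{-1/2}.
\end{equation*}
The first term is $\langle h,(K_{\hat{m}_{B}}-K_{m})\psi _{1}\rangle $, which is $\lesssim \Vert h\Vert \,\Vert \hat{c}_{B}-c_{m}\Vert _{2}$ by Lemma \ref{lem:eig}(iii). Substituting in (\ref{eq:basic}) and solving the quadratic inequality,
\begin{equation*}
\big[\Vert \hat{c}_{B}-c_{m}\Vert _{2}\big]^{2}\lesssim N/n+(nN)^{-1/2}\lesssim n^{-2/3}.
\end{equation*}

\emph{Step 5: the lower bound on $\cM_{B}$.} Let $m$ be a unit mass at $p$, and let $F$ have density $p$ on $(0,1)$ and $1-p$ on $(1,2)$. The integer parts of the observations form a two-state chain, whose transition probabilities are positive and smooth in $p$. The fractional parts are independent uniforms, independent of that chain. So the sample laws for $p=1/2$ and $p=1/2+n^{-1/2}$ have bounded Kullback--Leibler divergence. The copula densities are
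\begin{equation*}
1+\frac{g(p(1-p))}{p(1-p)}\,(\mathbb{I}\{u\leq p\}-p)(\mathbb{I}\{v\leq p\}-p).
\end{equation*}
They differ by at least a positive constant on a set of area of order $n^{-1/2}$, so their $L^{2}$ distance is $\gtrsim n^{-1/4}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim.

We have $\Vert K_{\tilde{m}}-K_{m}\Vert _{\HS}^{2}=\iint G_{u}(v)^{2}\,d(\tilde{m}-m)^{\otimes 2}$. By (\ref{eq:HS}), $m\mapsto c_{m}$ is therefore continuous from $\cM_{B}$ to $L^{2}$. For each $n$ we may thus replace the unit masses by positive continuous probability densities, with an arbitrarily small change in $c_{m}$ and, in total variation, in the sample law.

\emph{Step 6: the lower bound on $\cE_{B}$.} Take $F$ uniform and $N=\lceil n^{1/3}\rceil $. Divide $[1/4,3/4]$ into $N$ equal cells. Let $b_{j}$ be one full period of a sine on the $j$-th cell and zero elsewhere. For $\omega \in \{0,1\}^{N}$ let $m_{\omega }$ have density $1+\eta \sum_{j}\omega _{j}b_{j}$, where $0<\eta \leq 1/2$, and write $K_{\omega }$ and $c_{\omega }$ accordingly.

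These measures have mass one. Comparison with Lebesgue measure shows that the ordered eigenvalues satisfy $1/t_{i}\geq 2\pi ^{2}i^{2}/3$. By (\ref{eq:supeig}) below, $|c_{\omega }-1|\leq \sum_{i}t_{i}^{-1}e^{-1/t_{i}}<1/2$.

Let $\nu =m_{\omega }-m_{\omega ^{\prime }}$. As an operator on $L^{2}$, $K_{\omega }-K_{\omega ^{\prime }}$ is the compression to mean-zero functions of the kernel $\nu ([x\vee y,1))$, which is $O(\eta /N)$. By (\ref{eq:HS}), the Kullback--Leibler divergence between the two sample laws is at most
\begin{equation*}
2n\Vert c_{\omega }-c_{\omega ^{\prime }}\Vert _{2}^{2}\lesssim n\eta ^{2}/N^{2}\leq \eta ^{2}N.
\end{equation*}

Suppose $\omega $ and $\omega ^{\prime }$ differ in at least $N/8$ places, and let $h=\sum_{j}(\omega _{j}-\omega _{j}^{\prime })b_{j}$. With $\psi _{1}$ the top eigenfunction of $K_{\omega }$, we have $\int h\psi _{1}d\nu =\eta \int h^{2}\psi _{1}du\gtrsim \eta $, while $\Vert h\Vert \lesssim N$. Lemma \ref{lem:eig}(iii) gives $\Vert c_{\omega }-c_{\omega ^{\prime }}\Vert _{2}\gtrsim \eta /N$. By the Varshamov--Gilbert bound there are at least $2^{N/8}$ vectors separated in this way. For small fixed $\eta $, Tsybakov (2009, Theorem 2.5) gives a lower bound of order $1/N$.
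\end{proof}

\section{Verification of Example 3}

Put $x=u/(1-u)$ and $y=v/(1-v)$, so that $G_{u}(v)=(1-u)(1-v)(x\wedge y)$. The map $h\mapsto w$, with $w(x)=h(u)/(1-u)$, is an isometry from $\cH$ onto the functions on $[0,\infty )$ with $w(0)=0$ and $w^{\prime }\in L^{2}$. It turns $\int h^{2}dm$ into $\int 2w^{2}/(\sigma x)^{2}dx$.

For $\lambda >0$, the function $w(x)=R_{\lambda }(u,v)/\{(1-u)(1-v)\}$ is therefore $O(\sqrt{x})$ and solves
\begin{equation*}
-w^{\prime \prime }+\frac{2\lambda }{\sigma ^{2}x^{2}}w=\delta _{y},
\end{equation*}
where $\delta _{y}$ is the unit mass at $y$. The homogeneous solutions are $x^{1/2\pm \alpha }$ with $\alpha >1/2$, so there is only one such $w$. The resolvent equation for geometric Brownian motion shows that
\begin{equation*}
\lambda \int_{0}^{\infty }e^{-\lambda s}\{x\wedge y-\Lambda _{\sigma \sqrt{s}}(x,y)\}ds
\end{equation*}
solves the same equation, and it is bounded by $x\wedge y$. On the other hand, the spectral theorem gives $R_{\lambda }(u,v)=\lambda \int_{0}^{\infty }e^{-\lambda s}\langle G_{u},\{I-g(K_{m})^{s}\}G_{v}\rangle ds$. Uniqueness of Laplace transforms yields (\ref{eq:logistic}) at $s=1$.

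An eigenfunction of $K_{m}$ would correspond to a nonzero solution of $w^{\prime \prime }=-aw/x^{2}$ with $a>0$. No such solution has $w^{\prime }\in L^{2}(0,\infty )$.

\section{Lemmas}

\begin{lemma}
\label{lem:green}Let $m\in \cM$.

(i) For each $u\in (0,1)$, $m\{z:|z-u|\leq \kappa _{m}(u)/8\}\leq 8/\kappa _{m}(u)$.

(ii) Let $\kappa \geq \kappa _{m}$ be a crossing function, and let $\tau $ and $\Gamma $ be as in the proof of Theorem \ref{th:main}. For $\lambda \in \Gamma $,
\begin{equation*}
|R_{\lambda }(u,v)|\leq 6\sqrt{\kappa (u)\kappa (v)}\,e^{-|\tau (u)-\tau (v)|/20}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $r(u)=R_{1}(u,u)$. From $(1+t)^{-1}\leq 1-g(t)\leq 2(1+t)^{-1}$ and (\ref{eq:weak}),
\begin{equation}
r\leq \kappa _{m}\leq 2r,\qquad \Vert R_{1}(\cdot ,u)\Vert _{m}^{2}=r(u),\qquad |h(u)|^{2}\leq r(u)\Vert h\Vert _{m}^{2}.  \label{eq:r}
\end{equation}

(i) By (\ref{eq:r}), $|R_{1}(z,u)-r(u)|\leq \{|z-u|\,r(u)\}^{1/2}$. So $R_{1}(z,u)\geq r(u)/2$ when $|z-u|\leq r(u)/4$. Since $\int R_{1}(z,u)^{2}m(dz)\leq r(u)$, this interval has mass at most $4/r(u)$. Now use $r\geq \kappa _{m}/2$.

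(ii) We first prove a Hardy inequality, using the weight of Devyver, Fraas and Pinchover (2014). As the Green function of a string (Kac and Krein, 1974), $R_{1}$ factors as $R_{1}(u,v)=\varphi _{+}(u\wedge v)\varphi _{-}(u\vee v)$. Here $\varphi _{\pm }>0$ solve $d\varphi ^{\prime }=\varphi \,dm$ and have Wronskian one. Put $y_{\pm }=\varphi _{\pm }^{\prime }/\varphi _{\pm }$ and $y=(y_{+}+y_{-})/2$. Then $dy_{\pm }=dm-y_{\pm }^{2}du$ and $y_{+}-y_{-}=1/r$. For compactly supported $h$, integration by parts gives
\begin{equation*}
0\leq \int |h^{\prime }-yh|^{2}du=\Vert h\Vert _{m}^{2}-\int \frac{|h|^{2}}{4r^{2}}du.
\end{equation*}
By density, and since $r\leq \kappa $, we obtain $\Vert h/\kappa \Vert _{2}\leq 2\Vert h\Vert _{m}$ for all $h\in \cH_{m}$.

We now use an exponential weight, following Agmon (1982). Let $a=\frac{1}{20}\min (|\tau -\tau (v)|,M)$, a bounded Lipschitz function with $|a^{\prime }|\leq 1/(20\kappa )$. Put $h=e^{a}R_{\lambda }(\cdot ,v)$. Taking $\phi =e^{a}\bar{h}$ in (\ref{eq:weak}),
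\begin{equation*}
\overline{h(v)}=\int (h^{\prime }-a^{\prime }h)(\bar{h}^{\prime }+a^{\prime }\bar{h})\,du+\lambda \int |h|^{2}dm.
\end{equation*}
On $\Gamma $ we have $|\lambda |\geq 1$ and $|\arg \lambda |\leq 3\pi /4$, so
\begin{equation*}
\Big|\Vert h\Vert ^{2}+\lambda \int |h|^{2}dm\Big|\geq \cos (3\pi /8)\Vert h\Vert _{m}^{2}\geq 0.38\Vert h\Vert _{m}^{2}.
\end{equation*}
The Hardy inequality gives $\Vert a^{\prime }h\Vert _{2}\leq \Vert h\Vert _{m}/10$, so the terms involving $a^{\prime }$ total at most $0.21\Vert h\Vert _{m}^{2}$ in modulus. Hence $\Vert h\Vert _{m}^{2}\leq 6|h(v)|\leq 6\sqrt{\kappa (v)}\Vert h\Vert _{m}$. By (\ref{eq:r}), $|h(u)|\leq 6\sqrt{\kappa (u)\kappa (v)}$. Let $M\rightarrow \infty $.
\end{proof}

In the last two lemmas, constants depend only on $B$, and the notation is that of the proof of Theorem \ref{th:rate}.

\begin{lemma}
\label{lem:eig}Let $m\in \cE_{B}$.

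(i) The diagonal satisfies $\delta ^{\prime }(0)=0$ and $|\delta ^{\prime \prime }|\lesssim 1$.

(ii) The eigenfunction $\psi _{1}$ can be chosen so that $\psi _{1}(u)\asymp u(1-u)$ and $|\psi _{1}^{\prime }|\lesssim 1$.

(iii) For all $\tilde{m}\in \cM_{B}$, $\Vert (K_{\tilde{m}}-K_{m})\psi _{1}\Vert \lesssim \Vert c_{\tilde{m}}-c_{m}\Vert _{2}$.
\end{lemma}

\begin{proof}
The eigenvalue equation is $-t_{i}\,d\psi _{i}^{\prime }=\psi _{i}\,dm$, and $\int \psi _{i}^{2}dm=t_{i}$. Since $\psi _{i}^{\prime }$ has mean zero, it is bounded by its total variation:
\begin{equation}
\Vert \psi _{i}^{\prime }\Vert _{\infty }\leq t_{i}^{-1}\int |\psi _{i}|\,dm\leq \{m(0,1)/t_{i}\}^{1/2}.  \label{eq:supeig}
\end{equation}
Also $|\psi _{i}|\leq 1/2$ and $\sum_{i}g(t_{i})/t_{i}\lesssim \sum_{i}t_{i}\leq B/4$. Termwise differentiation of $\delta (u)=u^{2}+\sum_{i}g(t_{i})\psi _{i}(u)^{2}$ now gives (i).

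The eigenvalue $t_{1}$ is the maximum of $\int h^{2}dm$ over $\Vert h\Vert =1$. So $t_{1}\geq 1/(\pi ^{2}B)$, and we may take $\psi _{1}\geq 0$. Then $\psi _{1}$ is concave, with maximum at least $(t_{1}/B)^{1/2}$. Together with (\ref{eq:supeig}), this gives (ii).

The divided difference $\gamma $ of $g$ is continuous and positive on $[1/(\pi ^{2}B),B/4]\times \lbrack 0,B/4]$. Keeping only the terms with $i=1$ in (\ref{eq:HS}),
\begin{equation*}
\Vert c_{\tilde{m}}-c_{m}\Vert _{2}^{2}\gtrsim \sum_{j}w_{1j}(\tilde{t}_{j}-t_{1})^{2}=\Vert (K_{\tilde{m}}-K_{m})\psi _{1}\Vert ^{2},
\end{equation*}
which is (iii).
\end{proof}

\begin{lemma}
\label{lem:osc}Let Assumption 5.1 hold with $m\in \cM_{B}$. Let $X_{i}$ be either $U_{i}$ or $U_{i}\vee U_{i+1}$, and let $\alpha _{n}$ be the difference between its empirical and true cdfs. If $I$ is an interval with $\Pr (X_{1}\in I)=p$, then
\begin{equation*}
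\{E\osc(\alpha _{n};I)^{2}\}^{1/2}\lesssim \sqrt{p/n}+1/n.
\end{equation*}
\end{lemma}

\begin{proof}
Since $\Vert g(K_{m})\Vert \leq e^{-4/B}$, the sequence $X_{i}$ is $\rho $-mixing at a geometric rate, uniformly over $\cM_{B}$. For a stationary centred sequence $\eta _{i}$ with this property, Shao (1995, Theorem 1.1) gives
\begin{equation*}
E\Big(\sum_{i\leq n}\eta _{i}\Big)^{4}\lesssim n^{2}(E\eta _{1}^{2})^{2}+nE\eta _{1}^{4}.
\end{equation*}
So the increment of $\alpha _{n}$ over an interval of probability $p^{\prime }\geq 1/n$ has fourth moment $\lesssim (p^{\prime }/n)^{2}$.

Enlarging $I$ if necessary, assume $p\geq 1/n$. The law of $X_{1}$ is continuous, so we can bisect $I$ repeatedly into parts of equal probability, stopping when this probability lies in $[1/n,2/n)$. The largest increment at level $l$ has $L^{4}$ norm $\lesssim 2^{l/4}\{p2^{-l}/n\}^{1/2}$, and these bounds sum to a constant times $\sqrt{p/n}$. By monotonicity of cdfs, the oscillation within a part at the last level is at most the absolute increment over that part plus $4/n$. Adding the levels proves the claim.
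\end{proof}

\end{document}
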